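# VOTING AGAINST THE PAST: TIGHT BOUNDS FOR ACCEPT/REJECT FEDERATED LEARNING UNDER ARBITRARY HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server that holds no data can ask its clients to vote on each proposed update. Such votes cost one bit and need only forward passes, but under heterogeneity they can cycle forever, even if near-unanimity is required. We show that changing the opponent removes this failure. In *PanelVote*, a candidate is compared with $m$ past checkpoints, sampled roughly in inverse proportion to their age. It is accepted when an $\varepsilon$ fraction of the clients prefers it to all of them. Suppose losses are compared at $M$ levels of precision, and put $\kappa=(m+1)\varepsilon$. For every $\kappa>1$, we prove that at most
$$(eM/\varepsilon)\,(e^2M)^{1/(\kappa-1)}$$
candidates are ever accepted. The bound holds for arbitrary bounded losses, arbitrary heterogeneity and adversarial proposals. It depends on neither the model dimension nor the number of clients. When combined with global search, the protocol yields $O(1/\varepsilon)$ models that, in expectation, serve all but an $\varepsilon$ fraction of the clients as well as the centralized global optimum does, up to the comparison precision. We prove matching lower bounds for every algorithm that explores the losses along coordinate blocks, even if it sees exact values and derivatives. For $\kappa<1$ no finite bound exists. For $\kappa\ge2$ and $\varepsilon\le1/4$ the complexity is $(M/\varepsilon)M^{\Theta(1/\kappa)}$, and the leading constant in our exponent is asymptotically optimal.

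## 1 INTRODUCTION

Federated learning (FL) must decide which updates to keep without pooling the data on which they could be validated. BlackBoxFL (Anonymous, 2026) makes this decision by a vote. Clients search low-dimensional parameter blocks, the server combines their results, and each client reports whether the combination lowers its loss. The authors prove global convergence for an idealized method that evaluates the average loss exactly. For the vote, they obtain only one-step guarantees, which assume that clients tend to agree with the average. They note that no infinite-horizon guarantee follows, and single out the vote as the main gap in their analysis.

The obstacle is classical: majority preference is not transitive (McKelvey, 1976). Related failures affect sign-based gradient methods (Bernstein et al., 2018). The usual repairs, error feedback and added noise, work by restoring information about magnitudes (Karimireddy et al., 2019; Chen et al., 2020). We ask what can be guaranteed when clients only say which model they prefer.

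Social choice supplies a target. For any preferences, there is a random set of $O(1/\varepsilon)$ alternatives such that no challenger is preferred to the whole set by an $\varepsilon$ fraction of voters (Cheng et al., 2020). There is even a fixed set of this size (Jiang et al., 2020; Charikar et al., 2025). This target suits clustered FL, where each client uses the best of a few shared models (Ghosh et al., 2020; Mansour et al., 2020). However, those constructions solve a game over the full list of alternatives. In training, that list is exponentially large, and new models are found only near old ones.

Two earlier bounds avoid the list. Keeping every accepted model ends the process within $M/\varepsilon$ acceptances, but may leave $M/\varepsilon$ models. For comparisons with a single opponent, a theorem of Sawin and Tao limits improving sequences to length $M^{1/(2\varepsilon-1)}$ (see Fox et al., 2025, Proposition 1.6). It requires $\varepsilon>1/2$, so it permits an outcome that half the clients would replace. Appendix A discusses these results and the origins of our techniques.

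**Main contributions.** We introduce PanelVote and bound its acceptances over an infinite horizon, without assuming smoothness, convexity or client similarity (Theorem 4.3). Panels of size about $2/\varepsilon$ give $O(M^2/\varepsilon)$ acceptances, and panels of size $O(\varepsilon^{-1}\log M)$ give $O(M/\varepsilon)$. To our knowledge, this is the first dimension-free polynomial bound for reaching a stable lottery of the optimal size $O(1/\varepsilon)$ from arbitrary improving proposals. A further factor of $O(\log(1/\varepsilon))$ in the panel size gives one fixed panel that withstands proposals chosen after it is announced (Theorem 4.4).

We then show that the threshold $\kappa=1$ and the trade-off between panel size and running time are intrinsic to block search (Theorem 4.6). For each integer $L\ge2$, with panels of size just below $L/\varepsilon$, the optimal exponent of $M$ tends to exactly $L/(L-1)$ as $\varepsilon\to0$.

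## 2 PROBLEM FORMULATION

**Federated objective and vote model.** Client $k\in\{1,\dots,K\}$ holds a loss $f_k$ on $\mathcal C=[0,1]^d$. Probabilities over $k$ refer to arbitrary fixed client weights. Write $f=\mathbb E_k f_k$ and $f^*=\inf_{\mathcal C}f$. The index $k$ may also stand for a client together with a minibatch.

**Assumption 2.1 (Finite precision).** *The losses take values in $[0,\Delta)$, and clients compare the levels*
$$\ell_k(\mathbf x)=\lfloor f_k(\mathbf x)/\tau\rfloor\in\{0,\dots,M-1\},\qquad M=\lceil\Delta/\tau\rceil .$$

This is our only assumption on the losses. It does not prevent cycles. With $M$ equally weighted clients and $\ell_k(\mathbf x_j)=(k-j)\bmod M$, all clients but one prefer $\mathbf x_{j+1}$ to $\mathbf x_j$, for every $j$.

**Panels and stability.** A *panel* is a nonempty set $S$ of at most $m$ models, of which each client uses the best. A *lottery* $\mathcal P$ is a finitely supported distribution over panels. A fixed panel is a special case. The *approval* of a candidate $\mathbf y$ is
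$$A(\mathbf y,\mathcal P)=\Pr_{k,\;S\sim\mathcal P}\Big[\ell_k(\mathbf y)<\min_{\mathbf x\in S}\ell_k(\mathbf x)\Big].$$
Fix $\varepsilon\in(0,1)$. The lottery is *stable against* $Y\subseteq\mathcal C$ if $A(\mathbf y,\mathcal P)<\varepsilon$ for every $\mathbf y\in Y$. Throughout,
$$\kappa=(m+1)\varepsilon .$$

Allowing several models is necessary for competing with $f^*$. Two clients who disagree about two models cast the same votes whichever of them has more at stake, so their votes cannot identify the model with lower average loss.

**Block search.** Fix a block size $1\le d'<d$. A lottery is *block-stable* if it is stable against all points that differ in at most $d'$ coordinates from some model in its support.

A *slice query* specifies a point and at most $d'$ free coordinates. It returns every client's loss on that entire slice, with all derivatives where they exist. One query thus subsumes exact global search over the block. Let $\mathcal N(M,m,\varepsilon)$ be the least number of slice queries with which a randomized algorithm finds a block-stable lottery with probability at least $1/2$ on every instance.

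## 3 THE PANELVOTE PROTOCOL

Once checkpoints $\mathbf x_0,\dots,\mathbf x_{t-1}$ have been stored, the server weights them by age:
$$w(h)=\min\{\varepsilon,1/h\},\qquad p_t(s)=\frac{w(t-s)}{\sum_{h=1}^t w(h)}\quad(0\le s<t).\tag{1}$$
Beyond age $1/\varepsilon$, every doubling of age receives about the same mass. These weights do not depend on the losses or on $M$.

**Algorithm 1** PanelVote

> **Input:** initial model $\mathbf x_0$, panel size $m$, threshold $\varepsilon$, any proposer.
>
> **for** stage $t=1,2,\dots$ **do**
> 1. *Private mode:* let $\mathcal P_t$ be the law of $m$ checkpoints drawn independently from $p_t$. Panels are drawn after the candidate is fixed.
>    *Public mode:* draw one such panel $S_t$, announce it, and let $\mathcal P_t$ be the point mass at $S_t$.
> 2. Ask the proposer for a candidate $\mathbf y$. If it has none, **output** $\mathcal P_t$.
> 3. Each client votes yes if $\mathbf y$ has a lower level than every panel member.
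> 4. If $A(\mathbf y,\mathcal P_t)\ge\varepsilon$, set $\mathbf x_t=\mathbf y$ and begin the next stage. Otherwise return to step 2.

The proposer may use the local search and weighted combination of BlackBoxFL, a gradient method, or a global optimizer. It may also be an adversary that knows every loss. Section 5 replaces the exact approval in step 4 by a poll.

## 4 GLOBAL OPTIMIZATION GUARANTEES

We first show that no sequence of levels can keep beating a sample drawn from (1). This is a statement about a single client, so heterogeneity plays no part in it. The main tool says that every large set of times contains many pairs along which the level fails to decrease.

**Lemma 4.1 (Projection inequality).** *Let $v_1,\dots,v_T\in\{0,\dots,M-1\}$ and $B\subseteq\{1,\dots,T\}$. Then*
$$\varepsilon|B|+2\sum_{\substack{s,t\in B,\ s<t\\ v_s\le v_t}}w(t-s)\ \ge\ \frac{|B|^2}{T}\,\ln\Big(1+\frac{\varepsilon T}{M}\Big).\tag{2}$$

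The important feature is that the same factor $|B|^2/T$ multiplies both $\ln T$ and $\ln M$. As a result, (2) is informative for sets of density about $\varepsilon$ as soon as $T$ exceeds a constant multiple of $M/\varepsilon$.

**Proposition 4.2 (Record inequality).** *Let $v_0,\dots,v_T\in\{0,\dots,M-1\}$, with $\varepsilon T\ge1$. Put*
$$R_t=\sum_{s<t}p_t(s)\mathbf 1\{v_s\le v_t\},\qquad U=\ln\Big(1+\frac{\varepsilon T}M\Big),\qquad Z=1+\ln(\varepsilon T).$$
*For every integer $m\ge1$ and every $\alpha\ge0$,*
$$\frac1T\sum_{t=1}^T(1-R_t)^m\le\frac1U\Big(\varepsilon+\frac Z{m+1}\Big),\tag{3}$$
$$\frac1T\,\#\{1\le t\le T:R_t\le\alpha\}\le\frac{\varepsilon+2\alpha Z}{U}.\tag{4}$$

Both results are proved in Appendix B. The quantity $(1-R_t)^m$ is the probability that $v_t$ beats $m$ draws from the past. As $T\to\infty$, the right side of (3) tends to $1/(m+1)$. This is the record probability for independent draws from one continuous distribution, although our sequence is arbitrary.

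**Theorem 4.3 (Infinite-horizon guarantee).** *Let $\kappa>1$. In private mode, for all losses satisfying Assumption 2.1 and every proposer, the number of accepted candidates is at most*
$$T^*=\frac{eM}{\varepsilon}\,(e^2M)^{1/(\kappa-1)}.\tag{5}$$

In particular, $T^*\le e^3M^2/\varepsilon$ for $\kappa\ge2$, and $T^*\le e^2M/\varepsilon$ for $\kappa\ge3+\ln M$. For comparison, even identical clients can accept $M-1$ updates.

**Theorem 4.4 (A fixed panel).** *Suppose $\kappa'=m\varepsilon/(4\ln(8/\varepsilon))>1$. In public mode, for every proposer, with probability at least $1-e^{-M}$ the number of accepted candidates is at most*
$$\frac{e^2M}{\varepsilon}\,(e^3M)^{1/(\kappa'-1)}.\tag{6}$$

Call a proposer *complete for $Y$* if it supplies an acceptable candidate whenever $Y$ contains one, and stops otherwise.

**Corollary 4.5 (Competing with the global optimum).** *Under the hypotheses of either theorem, a proposer that is complete for $Y$ makes PanelVote halt within the stated bound, with the stated probability in public mode. The output $\mathcal P$ is stable against $Y$. For any $\mathbf y_1,\dots,\mathbf y_J\in Y$,*
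$$\Pr_{k,\;S\sim\mathcal P}\Big[\min_{\mathbf x\in S}f_k(\mathbf x)<\min_{j}f_k(\mathbf y_j)+\tau\Big]>1-J\varepsilon .$$
*In particular, if $Y=\mathcal C$, then*
$$\mathbb E_{k,S}\min_{\mathbf x\in S}f_k(\mathbf x)\le f^*+\tau+\varepsilon\Delta .$$

The proofs are in Appendix C. As an example with $Y=\mathcal C$, suppose the clients fall into $J$ unknown clusters, each with a common global minimizer. Then all but a $J\varepsilon$ fraction of them receive a $\tau$-optimal model, in expectation in private mode and for the announced panel in public mode. No separation between clusters is needed.

**Optimality.** A proposer that queries all slices through every checkpoint gives
$$\mathcal N(M,m,\varepsilon)\le\binom d{d'}(T^*+1)\qquad(\kappa>1).\tag{7}$$
The next theorem shows that exact losses, gradients and unlimited communication do not improve this trade-off.

**Theorem 4.6 (Lower bounds for all block-search algorithms).** *The following hold for all $d>d'\ge1$, already for $C^\infty$ losses and equally weighted clients.*

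*(i) If $\kappa<1$, then $\mathcal N(M,m,\varepsilon)=\infty$ for all sufficiently large $M$.*

*(ii) There are absolute constants $c,M_0>0$ such that, for $\kappa>1$, $\varepsilon\le1/4$ and $M\ge M_0$,*
$$\mathcal N(M,m,\varepsilon)\ge c\,\frac M\varepsilon\,M^{1/(4\kappa)}.$$

*(iii) Fix $m,\varepsilon$ with $\kappa>1$, and put $z=m\varepsilon/(1-\varepsilon)>1$. Then*
$$1+\frac1{\lfloor z\rfloor}\le\liminf_{M\to\infty}\frac{\ln\mathcal N}{\ln M}\le\limsup_{M\to\infty}\frac{\ln\mathcal N}{\ln M}\le1+\frac1{\kappa-1}.$$

The proof is in Appendix D. By (7) and part (ii), in fixed dimension and for $\varepsilon\le1/4$, panels of size $\Theta(\varepsilon^{-1}\log M)$ are necessary and sufficient for $O(M/\varepsilon)$ queries.

The two ends of (iii) are both $1+(1+o(1))/\kappa$ as $\varepsilon\to0$ and $\kappa\to\infty$. They also meet at bounded $\kappa$. Fix an integer $L\ge2$ and take the largest $m$ with $z<L$. As $\varepsilon\to0$, we have $\kappa\to L$ and eventually $\lfloor z\rfloor=L-1$, so both ends tend to $L/(L-1)$.

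## 5 COMMUNICATION EFFICIENCY

**Polling.** Work in private mode with $\kappa>1$, and fix $\gamma,\delta,q\in(0,1)$. A *cycle* is the examination of one candidate. In cycle $c$, sample
$$n_c=\big\lceil 6\ln(2c^2/\delta)/(\gamma^2\varepsilon)\big\rceil$$
independent client–panel pairs. Accept if at least a $(1+\gamma)\varepsilon$ fraction votes yes. Stop after $n_{\rm rej}=\lceil q^{-1}\ln((T^*+1)/\delta)\rceil$ consecutive rejections.

**Proposition 5.1.** *With probability at least $1-\delta$, the polled protocol accepts at most $T^*$ candidates and stops within $(T^*+1)n_{\rm rej}$ cycles.*

*Suppose also that, within each stage, candidates are drawn independently from a distribution fixed at the start of the stage. Then, except with additional probability $\delta$, the last such distribution gives mass less than $q$ to candidates with approval at least $(1+2\gamma)\varepsilon$.*

The proof is in Appendix E.

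**Uplink.** Each vote is one bit and needs at most $m+1$ loss evaluations. The entire run uses $\widetilde O(T^*/(q\gamma^2\varepsilon))$ vote bits, independently of $d$ and $K$. Any communication used by the proposer is additional.

**Downlink.** Suppose blocks come from a shared seed and parameters have $n_q$ bits, as in BlackBoxFL. A block candidate is then specified by its parent checkpoint and its new values. Including the outcome, one cycle broadcasts $\lceil\log_2(T^*+1)\rceil+d'n_q+1$ bits. Clients can rebuild every checkpoint from the log of accepted blocks.

## 6 CONCLUSION AND LIMITATIONS

Accept/reject voting terminates under arbitrary heterogeneity when candidates face a suitable sample of the past. The required panel size has a sharp threshold at $(m+1)\varepsilon=1$. Well above this threshold, the number of updates is nearly linear in the number of loss levels, with an asymptotically optimal exponent.

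Our guarantees concern the modified vote and do not certify BlackBoxFL as implemented. They bound the number of acceptances, not the work needed to find a candidate. The output is only as strong as the search that fails to overturn it, and complete global search can take time exponential in $d$. The hard instances use many clients and narrow features, and we report no experiments. We leave open the case $\kappa=1$, the exact exponent at general $\kappa$, and whether public mode needs the factor $\log(1/\varepsilon)$.

## A EXTENDED RELATED WORK

**Increasing sequences.** Loh (2015) and Gowers & Long (2021) study sequences of vectors in which each vector improves on every earlier one in many coordinates. The result closest to ours is the Sawin–Tao theorem, which we cite from Fox et al. (2025). It states that if $X_1,\dots,X_N$ take values in $\{1,\dots,M\}$ and $\Pr(X_t>X_s)\ge\varepsilon>1/2$ for all $s<t$, then $N\le M^{1/(2\varepsilon-1)}$. Taking $B=\{1,\dots,T\}$ in Lemma 4.1 recovers that exponent, and we claim no novelty for this case. Our results rest on the inequality for sparse $B$.

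**Oracle methods for games.** Assos et al. (2023) give dimension-free bounds for solving general infinite games with best-response oracles. Those bounds are exponential in a threshold dimension of the game. We use the order structure of individual clients to obtain polynomial bounds, and we need only improving responses.

**Techniques.** Weights proportional to $1/(t-s)$ are classical in the study of order comparisons (Kwapień & Pełczyński, 1970; Srinivasan & Yehudayoff, 2023). Our proof of Lemma 4.1 adapts the method of averaging collisions over projection directions (Kaufman, 1968). Passing from a lottery to a fixed set through each voter's top quantile follows Jiang et al. (2020) and Charikar et al. (2025). The lower bound adds random thinning and hashing to the digit construction of Gowers & Long (2021), then hides the resulting sequence along a path in the manner of Aldous (1983).

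## B LEMMA 4.1 AND PROPOSITION 4.2 PROOFS

*Proof of Lemma 4.1.* For a slope $a\in[0,\varepsilon]$ and an offset $\xi\in[0,1)$, give each $t\in B$ the label
$$v_t-\lfloor at+\xi\rfloor .$$
Let $C(a,\xi)$ count the ordered pairs in $B^2$ with equal labels. We estimate $\int_0^\varepsilon\!\int_0^1C\,d\xi\,da$ in two ways.

*Lower bound.* There are at most $M+\lfloor aT+\xi\rfloor$ labels, and this number has mean $M+aT$ over $\xi$. Cauchy–Schwarz followed by Jensen's inequality gives
$$\int_0^1C(a,\xi)\,d\xi\ge\frac{|B|^2}{M+aT}.$$
Integrating over $a$ yields the right side of (2).

*Upper bound.* The diagonal pairs contribute $\varepsilon|B|$. Now let $s<t$ and $h=t-s$. These two times have equal labels exactly when
$$v_t-v_s=\lfloor at+\xi\rfloor-\lfloor as+\xi\rfloor .$$
The right side is nonnegative, so equality forces $v_s\le v_t$. For uniform $\xi$, the right side equals a given integer $j$ with probability $(1-|j-ah|)_+$. This function of $a$ is at most $1$ and has integral $1/h$ over $\mathbb R$. Its integral over $[0,\varepsilon]$ is therefore at most $w(h)$. Counting both orders of each pair gives the left side of (2). □

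*Proof of Proposition 4.2.* For $t\le T$, the denominator in (1) is at most $\int_0^T\min\{\varepsilon,1/x\}\,dx=Z$. Lemma 4.1 and $R_t\ge0$ therefore give, for every $B\subseteq\{1,\dots,T\}$ with $|B|=\beta T$,
$$\frac1T\sum_{t\in B}R_t\ge\frac{\beta(\beta U-\varepsilon)_+}{2Z}.\tag{8}$$
For $B=\{t:R_t\le\alpha\}$ the left side is at most $\beta\alpha$. This proves (4).

For (3), fix $r\ge0$, take $B=\{t:R_t<r\}$, and put $y=(\beta-\varepsilon/U)_+$. Then $y\le\beta\le y+\varepsilon/U$, so (8) gives
$$\frac1T\sum_{t=1}^T(r-R_t)_+\le\frac{\varepsilon r}U+yr-\frac{Uy^2}{2Z}\le\frac1U\Big(\varepsilon r+\frac{Zr^2}2\Big).\tag{9}$$
Taking $r=1$ proves (3) for $m=1$.

For $m\ge2$, let $g(r)=m(m-1)(1-r)^{m-2}$. For $R\in[0,1]$,
$$(1-R)^m=\int_0^1(r-R)_+\,g(r)\,dr .$$
Moreover, $\int_0^1r\,g(r)\,dr=1$ and $\int_0^1\frac{r^2}{2}\,g(r)\,dr=\frac1{m+1}$. Integrating (9) against $g$ proves (3). □

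## C THEOREMS 4.3 AND 4.4, AND COROLLARY 4.5 PROOFS

Write $R_{k,t}$ for the quantity $R_t$ of the sequence $v_t=\ell_k(\mathbf x_t)$. Proposition 4.2 is deterministic, so it applies however the checkpoints were chosen.

*Proof of Theorem 4.3.* Suppose $T$ candidates have been accepted. We may assume $\varepsilon T\ge1$, since otherwise $T\le T^*$. For each $t\le T$,
$$\varepsilon\le A(\mathbf x_t,\mathcal P_t)=\mathbb E_k(1-R_{k,t})^m .$$
Average over $t$ and apply (3) to each client. This gives $U\le1+Z/\kappa$.

Put $y=\ln(\varepsilon T)$. Since $U\ge y-\ln M$ and $Z=1+y$, we obtain
$$y\le1+\ln M+\frac{2+\ln M}{\kappa-1},$$
which is (5). □

*Proof of Theorem 4.4.* Let $T$ be the ceiling of (6), and let
$$\alpha=\frac{\ln(8/\varepsilon)}m=\frac{\varepsilon}{4\kappa'}<1 .$$
With $y=\ln(\varepsilon T)$, the choice of $T$ gives $y-\ln M\ge2+(1+y)/\kappa'$. Hence $U\ge2+Z/\kappa'$. By (4), in any run with $T$ acceptances, each client has $R_{k,t}\le\alpha$ at no more than $\varepsilon T/2$ of the first $T$ stages.

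At stage $t$, let $u_{k,t}$ be the least level $u$ such that the checkpoints with $\ell_k\le u$ have $p_t$-mass at least $\alpha$. Call client $k$ *exposed* if every member of $S_t$ has level above $u_{k,t}$. Conditionally on the past, this happens with probability at most $(1-\alpha)^m\le\varepsilon/8$.

Let $E_t\in[0,1]$ be the total weight of the exposed clients, with $E_t=0$ if stage $t$ is never reached. Since $e^x\le1+(e-1)x$ on $[0,1]$, iterated conditioning gives
$$\mathbb E\exp\Big(\sum_{t\le T}E_t\Big)\le\exp\big((e-1)\varepsilon T/8\big)\le\exp(\varepsilon T/4).$$

If a client that is not exposed votes for $\mathbf x_t$, then $\ell_k(\mathbf x_t)<u_{k,t}$, and so $R_{k,t}<\alpha$. Therefore $T$ acceptances imply
$$\varepsilon T\le\sum_{t\le T}E_t+\varepsilon T/2 .$$
By Markov's inequality, this event has probability at most $e^{-\varepsilon T/4}\le e^{-M}$. Otherwise there are at most $T-1$ acceptances, which is less than (6). □

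*Proof of Corollary 4.5.* A complete proposer causes an acceptance at every stage until the lottery is stable against $Y$. The halting bounds follow.

By a union bound, with probability greater than $1-J\varepsilon$ no $\mathbf y_j$ has a lower level than the client's best panel member. On that event, $\min_{S} f_k<\min_j f_k(\mathbf y_j)+\tau$. Off that event, the excess loss is at most $\Delta$. For the last claim, take $J=1$, take expectations, and let $f(\mathbf y_1)$ decrease to $f^*$. □

## D THEOREM 4.6 PROOF

An *$(m,\eta)$-chain* of length $N$ consists of integer sequences $v_k(1),\dots,v_k(N)$, one for each of finitely many equally weighted clients, such that
$$\Pr_k\big[v_k(t)<v_k(s)\text{ for all }s\in S\big]\ge\eta$$
for every $t$ and every $S\subseteq\{1,\dots,t-1\}$ with $|S|\le m$. We first construct long chains, then show that an algorithm must traverse them.

**Lemma D.1 (Long chains).** *Let $b,L,H$ be positive integers, let $M'\ge H+1$, and put*
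$$\eta=\frac1{b+m/L}-\frac1{bH}.$$
*If $L=1$, there are arbitrarily long $(m,\eta)$-chains with at most $M'$ levels. If $L\ge2$, there is one of length at least*
$$\frac b2\Big(\frac{M'-1}{2H}\Big)^{L/(L-1)}.$$

*Proof.* *Step 1 (construction).* Take integers $n,g\ge0$ with $Lg\le n$. Among $n$ binary positions, fix $L$ disjoint groups of $g$ consecutive positions. Index the chain by the pairs $(i,r)\in\{0,1\}^n\times\{1,\dots,b\}$, in lexicographic order.

A client is an outcome of the following independent uniform choices:

- one of the $L$ groups;
- a number $r_i\in\{1,\dots,b\}$ for every $i\in\{0,1\}^n$;
- a hash value $\phi(u)\in\{1,\dots,H\}$ for every binary string $u$ of length at most $n$.

Write $i=i'i''i'''$, where $i''$ is the part in the chosen group. Call $(i,r)$ *active* if $r=r_i$. An active element has the score $(i',\phi(i'i''),i''')$. Scores are ordered lexicographically, and a higher score receives a lower level. All inactive elements receive one further, worst level. This uses at most $H2^{n-g}+1$ levels.

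*Step 2 (winning probability).* Fix $(i,r)$ and a set $S$ of at most $m$ earlier elements. Condition on $(i,r)$ being active, an event of probability $1/b$. It then beats all inactive elements, including those with the same string $i$. It also beats every active $(j,r')\in S$ for which the first position where $j$ and $i$ differ lies outside the chosen group.

Let $Y$ count the remaining members of $S$. Each member of $S$ is counted with conditional probability at most $1/(bL)$, so $\mathbb EY\le m/(bL)$. These members share the prefix $i'$, and their hash arguments differ from $i'i''$. The hashes are independent of all other choices. Given those choices, $(i,r)$ beats all of these members with probability at least
$$\frac1H\sum_{a=0}^{H-1}\Big(\frac aH\Big)^Y\ge\frac1{Y+1}-\frac1H .$$
By Jensen's inequality, the overall winning probability is at least
$$\frac1b\Big(\frac1{1+m/(bL)}-\frac1H\Big)=\eta .$$

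*Step 3 (length).* If $L=1$, take $n=g$ arbitrarily large. Otherwise put
$$n_0=\Big\lfloor\log_2\frac{M'-1}H\Big\rfloor,\qquad g=\Big\lfloor\frac{n_0}{L-1}\Big\rfloor,\qquad n=n_0+g .$$
Then $Lg\le n$, and at most $M'$ levels are used. The length is $b2^n\ge(b/2)\,2^{n_0L/(L-1)}$, and $2^{n_0}\ge(M'-1)/(2H)$. □

**Lemma D.2 (Hiding a chain).** *If there is an $(m,\eta)$-chain of length $N\ge3$ with levels in $\{0,\dots,M-3\}$ and $\eta>\varepsilon$, then $\mathcal N(M,m,\varepsilon)\ge N-2$, even for $C^\infty$ losses.*

*Proof.* *Step 1 (the instance).* Take $\tau=1$ and $\Delta=M$. The losses will depend only on the first $d'+1$ coordinates. Let $D$ be a large integer. A *fresh* value is one drawn uniformly, without replacement, from $\{1/D,2/D,\dots,1\}$.

Define centers $\mathbf z_1,\dots,\mathbf z_N\in[0,1]^{d'+1}$ as follows. All coordinates of $\mathbf z_1$ are fresh. The center $\mathbf z_{t+1}$ inherits coordinate $c(t)$ from $\mathbf z_t$, where $c(t)=2$ for odd $t$ and $c(t)=1$ for even $t$. Its other $d'$ coordinates are fresh. Thus every coordinate of $\mathbf z_s$ was drawn at step $s$ or step $s-1$.

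Put $\rho_t=(t+1)/(3D(N+1))$ for $0\le t\le N$. For $t\ge1$, let
$$Q_t=\{\mathbf x:\ |x_c-z_{t,c}|\le\rho_t\text{ for all }c\le d'+1\}.$$
These sets are disjoint, because the centers are distinct grid points and $\rho_t\le1/(3D)$.

Choose smooth functions $\chi_t$ with values in $[0,1]$, each a translate of a profile fixed in advance. For $t\ge1$, $\chi_t$ vanishes outside $Q_t$ and equals $1$ wherever $|x_c-z_{t,c}|\le\rho_{t-1}$ for all $c\le d'+1$. The function $\chi_0$ depends only on $x_1$. It equals $1$ at $x_1=z_{1,1}$ and vanishes when $|x_1-z_{1,1}|\ge\rho_0$. Define
$$f_k=\Big(1-\sum_{t=1}^N\chi_t\Big)(M-1-\chi_0)+\sum_{t=1}^N\chi_t\,v_k(t).\tag{10}$$
On $Q_t$ we have $\ell_k\ge v_k(t)$, with equality where $\chi_t=1$. Outside all the $Q_t$ we have $\ell_k\ge M-2$.

*Step 2 (stable lotteries reach $Q_N$).* Suppose a lottery gives mass $\beta>0$ to panels that avoid $Q_N$. Let $X$ be the set of models in those panels. We find a block update $\mathbf y$ of a point of $X$ that has approval at least $\eta$ against each of them.

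- Suppose $X$ meets some $Q_t$. Take the largest such $t$, so $t<N$, and take $\mathbf x\in X\cap Q_t$. Among its first $d'+1$ coordinates, keep $c(t)$ and replace the others by those of $\mathbf z_{t+1}$. Then $\chi_{t+1}(\mathbf y)=1$, so $\ell_k(\mathbf y)=v_k(t+1)$. Each panel member either lies in some $Q_s$ with $s\le t$ or has level at least $M-2$. The chain property gives approval at least $\eta$.
- Suppose $X$ meets no $Q_t$, but $\chi_0(\mathbf x)>0$ for some $\mathbf x\in X$. Replace coordinates $2,\dots,d'+1$ by those of $\mathbf z_1$. Then $\chi_1(\mathbf y)=1$, and every client approves.
- Otherwise every model in $X$ has level $M-1$. Setting the first coordinate of any of them to $z_{1,1}$ gives level at most $M-2$, and every client approves.

Block-stability therefore requires $\beta\eta<\varepsilon$. So a block-stable lottery gives mass greater than $1-\varepsilon/\eta$ to panels that meet $Q_N$.

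*Step 3 (one center per query).* Fix the coins of an algorithm that makes at most $N-3$ queries. Run it against a modified oracle, which answers query $j$ using (10) with $\chi_s$ set to zero for all $s\ge j+2$. In this run, query $j$ is determined by $\mathbf z_1,\dots,\mathbf z_j$. The output is determined by $\mathbf z_1,\dots,\mathbf z_{N-2}$.

Put $\pi=1/(D-(d'+1)N)$. Slice $j$ fixes at least one coordinate $c\le d'+1$. It can meet $Q_s$ only if $z_{s,c}$ lies within $\rho_N$ of the fixed value, and at most one grid value does so. For $s\ge j+2$, the value $z_{s,c}$ is drawn after step $j$. Hence slice $j$ meets $Q_s$ with probability at most $\pi$.

It follows that, except with probability $N^2\pi$, no slice meets the set $Q_s$ of a deleted term. The sets $Q_s$ are closed, so in that case the true and modified oracles return the same values and derivatives, and the two runs coincide.

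In the modified run, the same reasoning shows that the expected mass of output panels meeting $Q_N$ is at most $m\pi$. By Step 2 and Markov's inequality, the true run succeeds with probability at most
$$N^2\pi+\frac{m\pi}{1-\varepsilon/\eta}.$$
This is below $1/2$ for large $D$. Averaging over the coins shows that the algorithm succeeds with probability below $1/2$ on some instance. □

*Proof of Theorem 4.6.* We combine Lemmas D.1 and D.2, with $M'=M-2$.

(i) Take $b=L=1$. Since $\kappa<1$, we have $\eta=1/(m+1)-1/H>\varepsilon$ for large $H$. Chains of every length then exist for $M\ge H+3$.

(ii) Take $b=\lfloor1/(4\varepsilon)\rfloor$, $L=\lceil4m\varepsilon\rceil$ and $H=9$. Then $b\ge1/(8\varepsilon)$ and $b+m/L\le1/(2\varepsilon)$, so $\eta\ge2\varepsilon-8\varepsilon/9>\varepsilon$. Also $1\le L-1\le4\kappa$. For $M\ge21$, the chain has length at least
$$\frac1{16\varepsilon}\Big(\frac{M-3}{18}\Big)^{1+1/(4\kappa)}.$$
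This gives the claim for suitable absolute constants $c$ and $M_0$.

(iii) The upper bound follows from (5) and (7). For the lower bound, take $b=1$ and $L=\lfloor z\rfloor+1\ge2$. Since $L>z$, we have $1/(1+m/L)>\varepsilon$. Hence $\eta>\varepsilon$ for some $H$ that depends only on $m$ and $\varepsilon$. The chain then has length $\Omega_{m,\varepsilon}(M^{1+1/\lfloor z\rfloor})$. □

## E PROPOSITION 5.1 PROOF

Call a poll *wrong* if it accepts a candidate with approval below $\varepsilon$, or rejects one with approval at least $(1+2\gamma)\varepsilon$. Conditionally on the past and the candidate, the votes are independent. The multiplicative Chernoff bounds show that poll $c$ is wrong with probability at most $\exp(-\gamma^2\varepsilon n_c/6)\le\delta/(2c^2)$. These probabilities sum to less than $\delta$.

Suppose no poll is wrong. The proof of Theorem 4.3 uses only that accepted candidates have approval at least $\varepsilon$, so there are at most $T^*$ acceptances. There are then at most $T^*+1$ stages, each with at most $n_{\rm rej}$ cycles.

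For the last claim, sample the $n_{\rm rej}$ candidates of each stage in advance. If the stage's distribution gives mass at least $q$ to candidates with approval at least $(1+2\gamma)\varepsilon$, then all the samples miss these candidates with probability at most $(1-q)^{n_{\rm rej}}\le\delta/(T^*+1)$. When no poll is wrong, such a stage can be the last one only if all the samples miss. A union bound over the first $\lfloor T^*\rfloor+1$ stages completes the proof. □
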